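\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{A Short Proof of a Corrected Fixed-Time Consensus Theorem for Event-Triggered Observer-Based Multiagent Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou, Wang, Chen and Wang state that their event-triggered observer-based controller keeps an uncertain multiagent system bounded and brings its consensus errors into prescribed bands in fixed time. This statement is false as printed, so it cannot be proved at its printed strength. We give two counterexamples and a short proof of all its conclusions in two corrected settings. Both assume that the leader reaches every follower, the leader's signals are bounded and Lipschitz, the nonlinearities are bounded whenever the outputs are, the observer is stable, and the neural networks use only signals available at their design step. The first setting keeps the original control law, with the exponent $q=1/2$ of the original simulation, and chooses its gains for a given plant bound and a given bounded set of initial states. The second replaces one term per step by a time-varying funnel term, and covers all initial states and all positive gains. In both, the settling time is freely assigned and Zeno behavior is excluded.
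\end{abstract}

\section{Introduction}
In leader-follower multiagent systems (MASs), each follower must track a leader using only information from its neighbors. Fixed-time control asks for a settling time that does not depend on the initial state \cite{pol}. Event-triggered control updates the input only when it has become sufficiently inaccurate \cite{xing}. Zhou et al.\ \cite{src} combine these aims for followers with unknown dynamics and unmeasured states, using a linear observer, backstepping and radial basis function neural networks (RBF NNs). Their theorem asserts that all closed-loop signals are bounded, that each consensus error enters a prescribed band by a fixed time $T_0$, and that the remaining errors are ultimately bounded.

The argument in \cite{src} builds a composite Lyapunov function and estimates it through NN approximation, Young's inequality and a hyperbolic tangent inequality. It then invokes a fixed-time stability lemma and Barbalat's lemma. However, inequality (51) there has a positive residual that contains bounds on the trajectory itself, and this residual is dropped when Barbalat's lemma is applied. The gap cannot be closed, because the theorem fails even for one double integrator. We know of no other proof of the theorem or of a corrected form of it.

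Our tools have well-known sources. Choosing large gains one after another for a given compact set is the semiglobal method of Teel and Praly \cite{tp}. Funnel gains, including funnels that are infinitely wide at the initial time, are due to Ilchmann, Ryan and Sangwin \cite{irs}. Bechlioulis and Rovithakis bounded nested barrier controls step by step without any approximator \cite{br14}, and also treated MASs \cite{br17}. Closest to our second setting are the single-plant output-feedback designs of Zhang, Wang and Ding \cite{zwd}, who obtain global tracking in a given time, and of Schaa and Berger \cite{sb1}, whose nonlinearity is also bounded whenever the output is. Event-triggered funnel control of first-order plants appears in \cite{sb2}. Our second setting adapts this line of work, and we claim no novelty for its mechanism.

The contributions of this paper are as follows. The first two require Assumptions 1--4 below and a stable observer.
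\begin{enumerate}
\item For the control law of \cite{src} with $q=1/2$, we prove every conclusion of the theorem on any given bounded set of initial states, for suitably large gains. The proof rests on the single inequality $\dot V\le-1/T_0$.
\item After one term per step is replaced by a funnel term, the same conclusions hold for all initial states, with no condition on the size of the gains.
\item We show that some restriction on the nonlinearities is unavoidable, and that no fixed gains give the original law a settling time valid for all initial states.
\end{enumerate}
The proof uses only elementary facts about differential equations. The NN and adaptive terms are treated as bounded perturbations, so none of the estimates or lemmas of \cite{src} is needed.

Section II states the problem, and Section III recalls the controller. Section IV contains the theorem and its proof. Section V gives the examples, and Section VI concludes.

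\section{Problem Description}
We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $\one$ for the vector of ones, and $r_+=\max\{r,0\}$.

\subsection{Graph Theory}
There are $N$ followers. The weight $o_{ij}\ge0$ is positive when follower $i$ hears follower $j$, and $o_{ii}=0$. The weight $c_i\ge0$ is positive when follower $i$ hears the leader. Put $s_i=c_i+\sum_jo_{ij}$ and define the matrix $H$ by
\[
(Hu)_i=\sum_jo_{ij}(u_i-u_j)+c_iu_i .
\]

\emph{Assumption 1:} Every follower is reached from the leader by a directed path.

This hypothesis is implicit in \cite{src}, where tracking errors are bounded through consensus errors. The next lemma is a standard fact about M-matrices.

\emph{Lemma 1:} $H$ is invertible, and $v=H^{-1}\one$ has positive entries. If $|u_j|\le Mv_j$ for all $j$, and $u_i=\sigma Mv_i$ with $\sigma=\pm1$, then
\begin{equation}
\sigma(Hu)_i\ge M. \label{eq:max}
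\end{equation}
In particular, $|u_j|\le v_j\|Hu\|$ for every $u$ and $j$.

\emph{Proof:} Suppose that $Hu\ge0$ entrywise and $u$ has a negative minimum at $i$. Then $c_i=0$, and every follower heard by $i$ also attains the minimum. Following a path back to the leader gives a contradiction. So $Hu\ge0$ implies $u\ge0$. Hence $H$ is injective, $v\ge0$, and $s_iv_i=1+\sum_jo_{ij}v_j>0$. Next,
\[
\sigma(Hu)_i\ge Ms_iv_i-M\sum_jo_{ij}v_j=M .
\]
For the last claim take $M=\max_j|u_j|/v_j$. \hfill$\blacksquare$

\subsection{System Description}
Follower $i$ has state $x_i\in\mathbb R^n$, $n\ge2$, and dynamics
\begin{equation}
\dot x_{i,m}=x_{i,m+1}+f_{i,m}(x_i),\quad 1\le m\le n. \label{eq:plant}
\end{equation}
Here $x_{i,n+1}=\bar u_i$ is the input, and only $y_i=x_{i,1}$ is measured. The unknown function $f_i=(f_{i,1},\dots,f_{i,n})^T$ is smooth. We do not need the triangular structure assumed in \cite{src}. The leader's output is $y_0$.

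\emph{Assumption 2:} The signal $y_0$, and each derivative of $y_0$ used as an NN input, is bounded and Lipschitz.

\emph{Assumption 3:} For every $r>0$, the function $f_i$ is bounded on the strip $|x_{i,1}|\le r$.

\textbf{Remark 1:} The observer estimate in \cite[(12)--(16)]{src} treats $f_i$ as bounded outright. Assumption 3 asks for less, and it covers the plant simulated there (Example 3). It cannot simply be omitted (Example 1).

\subsection{RBF NNs}
The networks enter the controller only through
\[
g_{i,m}=1+\|\Xi_{i,m}(Z_{i,m})\|_2,
\]
where $\Xi_{i,m}$ is a finite vector of Gaussians. We use only that $g_{i,m}$ is a positive, bounded, Lipschitz function of $Z_{i,m}$. Its inputs are restricted as follows, where $\hat x$ and $\hat\varphi$ are the controller states defined in Section III.

\emph{Assumption 4:} The entries of $Z_{i,m}$ are taken from the leader's signals, the outputs $y_j$, and the states $\hat x_{j,k},\hat\varphi_{j,k}$ with $k\le m$.

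The list for $Z_{i,1}$ in \cite{src} also contains the neighbors' states $x_{j,2}$. These are not measured, and we exclude them.

\section{Adaptive Controller Design}
The observer of \cite{src} is
\begin{equation}
\dot{\hat x}_{i,m}=\hat x_{i,m+1}-\mu_{i,m}e_{i,1},\quad 1\le m\le n, \label{eq:obs}
\end{equation}
where $\hat x_{i,n+1}=\bar u_i$ and $e_i=x_i-\hat x_i$. Thus
\begin{equation}
\dot e_i=\chi_ie_i+f_i(x_i), \label{eq:e}
\end{equation}
where $\chi_i$ has first column $(\mu_{i,1},\dots,\mu_{i,n})^T$, ones on the superdiagonal, and zeros elsewhere. As in \cite{src}, $\chi_i$ is chosen Hurwitz. All design constants below are positive, and $p>1$.

\subsection{Control Design}
The errors are
\begin{align*}
\gamma_{i,1}&=\sum_jo_{ij}(y_i-y_j)+c_i(y_i-y_0),\\
\gamma_{i,m}&=\hat x_{i,m}-\alpha_{i,m-1},\quad 2\le m\le n,
\end{align*}
and the target bands are $|\gamma_{i,m}|\le\kappa_{i,m}$. Suppressing the indices $(i,m)$, put
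\[
d=|\gamma|-\kappa,\qquad
\sg=\frac{\gamma}{(\kappa^2-\gamma^2)_++|\gamma|},\qquad
A=d_+\sg .
\]
The function $\sg$ is Lipschitz in $\gamma$, satisfies $|\sg|\le1$, and equals $\sgn\gamma$ outside the band.

Let $s_{i,1}=s_i$, and $s_{i,m}=1$ for $m\ge2$. We split each virtual control of \cite{src} into one term $B$, which will do the work, and a remainder $h$:
\begin{align}
\alpha_{i,m}&=-B_{i,m}+h_{i,m}, \label{eq:alpha}\\
h&=-\frac1s\Big[a\,d^{2p-1}\sg+\hat\varphi g\tanh\frac{Ag}{\bar m}\Big]-\ell, \label{eq:h}\\
\dot{\hat\varphi}&=rAg\tanh\frac{Ag}{\bar m}-\rho\hat\varphi, \label{eq:phi}
\end{align}
where
\[
\ell=\begin{cases}
\frac14s_iA+(\frac12d+\kappa_{i,2}+1)\sg,&m=1,\\
(d+\kappa_{i,m+1}+1)\sg,&1<m<n,\\
\frac12d\sg+\xi_i\tanh(A\xi_i/\varepsilon_i),&m=n.
\end{cases}
\]
For $d<0$, either reading $\pm|d|^{2p-1}$ of the power may be used. The proof of the theorem needs only that $h$ is a locally Lipschitz function of $(\gamma,\hat\varphi,g)$. The adaptive errors are $\tilde\varphi_{i,m}=\varphi_{i,m}-\hat\varphi_{i,m}$, where the $\varphi_{i,m}$ are constants whose values will not matter.

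We consider two laws for $B$. The \emph{original law} is
\begin{equation}
B_{i,m}=\frac{b_{i,m}}{s_{i,m}}\,\sg_{i,m}. \label{eq:orig}
\end{equation}
The \emph{funnel law}, with $\lambda(t)=\min\{t/T_0,1\}$, is
\begin{equation}
B_{i,m}=\frac{b_{i,m}\theta_{i,m}}{1-\theta_{i,m}^2},\qquad
\theta_{i,m}=\frac{\lambda(t)\gamma_{i,m}}{\kappa_{i,m}}. \label{eq:fun}
\end{equation}
Its domain is the relatively open set of times $t\ge0$ and states where all $|\theta_{i,m}|<1$. Since $\lambda(0)=0$, this domain contains every initial state.

\textbf{Remark 2:} In \cite{src}, the term \eqref{eq:orig} carries a factor $d^{2q-1}$. We take $q=1/2$, as the simulation there does. This is the only value in $(0,1)$ for which the virtual controls are Lipschitz at the edge of the band.

\subsection{Event-Triggered Controller}
We have included the last term of \cite[(43)]{src} in $\ell$, so the command is $w_i=\alpha_{i,n}$. Starting from $t^i_0=0$, follower $i$ applies
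\begin{align*}
\bar u_i(t)&=w_i(t^i_k),\qquad t^i_k\le t<t^i_{k+1},\\
t^i_{k+1}&=\inf\{t>t^i_k:|w_i(t)-w_i(t^i_k)|\ge\xi_i^*\}.
\end{align*}
Set $\gamma_{i,n+1}=\bar u_i-w_i$ and $\kappa_{i,n+1}=\xi_i^*$. The triggering error is then one more error, which always lies in its band.

Between events the closed loop is a locally Lipschitz differential equation for the state $(x,\hat x,\hat\varphi)$, and $w_i$ is continuous across events. Hence there is a unique solution on a maximal interval $[0,\omega)$, $\omega>0$, with finitely many events in each compact subinterval. Accumulation of events at $\omega$ is not yet excluded. Statements about derivatives are meant almost everywhere.

Let $\gamma_m,\alpha_m,B_m,h_m$ denote the vectors formed over all followers. Put $H_1=H$ and $v_{i,1}=v_i$. For $m\ge2$ put $H_m=I$ and $v_{i,m}=1$. Then \eqref{eq:max} holds for every $H_m$, with the weights $v_{i,m}$. Since $\gamma_1=H(y-y_0\one)$, equations \eqref{eq:plant}, \eqref{eq:obs} and \eqref{eq:alpha} give
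\begin{equation}
\dot\gamma_m=H_m(-B_m+\gamma_{m+1}+D_m),\quad1\le m\le n, \label{eq:err}
\end{equation}
where $D_m$ has entries
\begin{align*}
D_{i,1}&=h_{i,1}+e_{i,2}+f_{i,1}-\dot y_0,\\
D_{i,m}&=h_{i,m}-\mu_{i,m}e_{i,1}-\dot\alpha_{i,m-1},\quad m\ge2 .
\end{align*}

\section{Stability Analysis}
The key observation is that $D_m$ can be bounded without knowing $B_m$. By \emph{fixed data} we mean the graph, the bounds in Assumptions 2 and 3, the networks, and all design constants except the $b_{i,m}$.

\emph{Lemma 2:} Let $1\le m\le n+1$ and $G>0$. Suppose that the initial state has norm at most $G$, and that on $[0,\tau)$
\begin{equation}
\begin{aligned}
&\|\gamma_k\|\le G&&(k\le m),\\
&\|B_k\|\le G,\quad\|\dot B_k\|\le G(1+\|\dot\gamma_k\|)&&(k<m).
\end{aligned}\label{eq:hyp}
\end{equation}
Then $\dot\gamma_k$ and $\dot\alpha_k$ are bounded on $[0,\tau)$ for $k<m$. So is $D_m$ if $m\le n$, and so are the state and all controls if $m=n+1$. The bounds depend only on $G$ and the fixed data.

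\emph{Proof:} Every bound below has the stated dependence. Lemma 1 bounds the outputs, and Assumption 3 then bounds $f_i(x_i)$. Since $\chi_i$ is Hurwitz, \eqref{eq:e} bounds $e_i$.

For $k\le\min\{m,n\}$, \eqref{eq:phi} is a stable linear equation with bounded input. So $\hat\varphi_{i,k}$, its derivative, and $h_{i,k}$ are bounded. Hence so are $\hat x_{i,1}=y_i-e_{i,1}$ and
\[
\hat x_{i,k}=\gamma_{i,k}-B_{i,k-1}+h_{i,k-1},\quad2\le k\le m .
\]
For $m=n+1$ this bounds the state and all controls.

If $k<m$, then \eqref{eq:plant}, \eqref{eq:obs} and Assumptions 2 and 4 now bound $\dot Z_{i,k}$, and therefore $\dot g_{i,k}$. Also, $D_1$ is bounded. Suppose that $D_k$ is bounded and $k<m$. Then \eqref{eq:err} bounds $\dot\gamma_k$. This bounds $\dot B_k$ and $\dot h_k$, hence $\dot\alpha_k$, and hence $D_{k+1}$ if $k<n$. Induction on $k$ completes the proof. \hfill$\blacksquare$

\medskip
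\textbf{Theorem:} Let Assumptions 1--4 hold, let each $\chi_i$ be Hurwitz, and let $T_0>0$. Consider either of the following settings.
\begin{itemize}
\item[(a)] The original law \eqref{eq:orig} is used, and the initial state has norm at most a given $R$. The gains are $b_{i,m}=\beta_ms_{i,m}v_{i,m}$, with $\beta_1,\dots,\beta_n$ chosen successively by \eqref{eq:gain} below from $R$, $T_0$ and the fixed data.
\item[(b)] The funnel law \eqref{eq:fun} is used. The initial state and the gains $b_{i,m}>0$ are arbitrary.
\end{itemize}
Then the following hold.
\begin{enumerate}
\item The solution exists for all $t\ge0$, all closed-loop signals are bounded, and the inter-event times of each follower have a positive lower bound. In (b) these bounds may depend on the initial state.
\item For all $t\ge T_0$ and all $i,m$,
\[
|\gamma_{i,m}|\le\kappa_{i,m},\qquad|y_i-y_0|\le v_i\max_j\kappa_{j,1}.
\]
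Moreover, $\tilde\varphi_{i,m}(t)\to\varphi_{i,m}$ as $t\to\infty$, so the adaptive errors are ultimately bounded.
\end{enumerate}

\textbf{Proof:} A maximum of finitely many locally Lipschitz functions has, almost everywhere, the derivative of any function that attains it. We use this fact in both settings.

\emph{Step 1: setting (a).} Here $B_{i,m}=\beta_mv_{i,m}\sg_{i,m}$. So $B_k$ satisfies the second line of \eqref{eq:hyp} with a constant determined by $\beta_k$ and the fixed data. Put
\[
z_m=\max_i\,(|\gamma_{i,m}|-\kappa_{i,m})_+ .
\]

Suppose that $\beta_k$ and $R_k$ have been chosen for $k<m$. Then $z_m(0)$ is a continuous function of the initial state that does not involve $\beta_m,\dots,\beta_n$. Choose $R_m\ge1$ such that $z_m(0)<R_m/n$ for all initial states of norm at most $R$. Lemma 2 gives a constant $K_m$, independent of $\beta_m,\dots,\beta_n$, such that
\begin{equation}
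\begin{gathered}
\|\dot\gamma_k\|\le K_m\quad(k<m),\\
\|H_m\|\big(\|D_m\|+\max_i\kappa_{i,m+1}\big)\le K_m
\end{gathered}\label{eq:K}
\end{equation}
on every interval $[0,\tau)$ where $z_k\le R_k$ for all $k\le m$. Choose any
\begin{equation}
\beta_m\ge R_m\,(nK_m+1/T_0). \label{eq:gain}
\end{equation}

With all gains fixed, define
\[
V=\sum_{m=1}^nz_m/R_m .
\]
Then $V(0)<1$. Let $[0,\tau)$ be the largest initial subinterval of $[0,\omega)$ on which $V<1$. There \eqref{eq:K} holds for every $m$.

At a time in $[0,\tau)$ with $V>0$, let $m$ be the largest index with $z_m>0$. For $k>m$, the function $z_k$ is at its minimum, so $\dot z_k=0$. For $k<m$ we have $\dot z_k\le K_m$. Let $i$ attain the maximum in $z_m$, and put $\sigma=\sgn\gamma_{i,m}$. Then $B_{i,m}=\sigma\beta_mv_{i,m}$, while $|B_{j,m}|\le\beta_mv_{j,m}$ for all $j$. All entries of $\gamma_{m+1}$ lie in their bands, so \eqref{eq:max}, \eqref{eq:err} and \eqref{eq:K} give
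\[
\dot z_m=\sigma\dot\gamma_{i,m}\le-\beta_m+K_m .
\]
Summing, we obtain
\[
\dot V\le nK_m-\beta_m/R_m\le-1/T_0 .
\]
Thus $V(t)\le(V(0)-t/T_0)_+$ on $[0,\tau)$, which forces $\tau=\omega$. So on $[0,\omega)$ all errors are bounded, and they lie in their bands for $t\ge T_0$.

\emph{Step 2: setting (b).} On $[0,\omega)$ we have $\lambda(t)|\gamma_{i,m}|<\kappa_{i,m}$, so the errors lie in their bands for $t\ge T_0$. Fix $t_1\in(0,\omega)$. The errors are bounded on $[0,t_1]$ by continuity, and by $\kappa_{i,m}/\lambda(t_1)$ afterwards.

We show by induction that every $B_m$ is bounded. If $B_k$ is bounded, then the $\theta_{i,k}$ stay away from $\pm1$, so $B_k$ satisfies the second line of \eqref{eq:hyp} for some $G$. Hence, if $B_k$ is bounded for all $k<m$, Lemma 2 bounds $D_m$. Let
\[
M(t)=\max_i|B_{i,m}(t)|/v_{i,m}.
\]
If $t\ge t_1$, $M>0$ and $i$ attains this maximum, then \eqref{eq:max} and \eqref{eq:err} give
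\begin{align*}
\kappa_{i,m}\frac{d}{dt}|\theta_{i,m}|
&=\dot\lambda|\gamma_{i,m}|+\lambda\,\dot\gamma_{i,m}\sgn\gamma_{i,m}\\
&\le K-\lambda(t_1)M
\end{align*}
for a constant $K$. Since $|B_{i,m}|$ increases with $|\theta_{i,m}|$, the function $M$ decreases whenever it exceeds $K/\lambda(t_1)$. So $B_m$ is bounded.

\emph{Step 3: both settings.} We have verified \eqref{eq:hyp} on $[0,\omega)$ with $m=n+1$. By Lemma 2, all signals are bounded and $|\dot w_i|\le\delta$ for some $\delta>0$. Consecutive events of follower $i$ are therefore at least $\xi_i^*/\delta$ apart.

If $\omega$ were finite, there would be finitely many events. The state and all $B_m$ are bounded, so the graph of the solution would lie in a compact subset of the domain. The solution would then extend past $\omega$. Hence $\omega=\infty$.

The bound on $y_i-y_0$ follows from Lemma 1. For $t\ge T_0$ we have $A_{i,m}=0$, so \eqref{eq:phi} gives $\hat\varphi_{i,m}\to0$. \hfill$\blacksquare$

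\medskip
\textbf{Remark 3:} The argument in \cite{src} takes the observer error and the terms approximated by NNs to be bounded. This yields a bound of the form
\[
|\dot\gamma_{i,m}-s_{i,m}(\alpha_{i,m}+\gamma_{i,m+1})|\le\Phi .
\]
Our theorem does not assume such a bound. For solutions that do satisfy it, the original law has a settling time that does not involve $R$. Suppose that all $\hat\varphi_{i,m}(0)\ge0$ and
\[
\eta_{i,m}=b_{i,m}-\Phi-s_{i,m}\kappa_{i,m+1}>0 .
\]
By \eqref{eq:phi}, $\hat\varphi_{i,m}$ stays nonnegative. So outside the band every term of $\alpha_{i,m}$ opposes $\gamma_{i,m}$, and there
\[
\dot d_{i,m}\le-a_{i,m}d_{i,m}^{2p-1}-\eta_{i,m}+s_{i,m}(d_{i,m+1})_+ .
\]
The last term is zero for $m=n$. Descending in $m$, each $\gamma_{i,m}$ is bounded, and it enters its band for good at most
\[
T_{i,m}=\int_0^\infty\frac{d\zeta}{a_{i,m}\zeta^{2p-1}+\eta_{i,m}}<\infty
\]
after $\gamma_{i,m+1}$ does. Step 3 then gives both conclusions with $T_0=\max_i\sum_mT_{i,m}$.

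\section{Illustrative Examples}
The first two examples refute the printed theorem. In both, $N=1$, $n=2$, $c_1=1$, $y_0=0$, $f_{1,1}=0$, $\hat x(0)=0$ and $\hat\varphi(0)=0$. We drop the index $i$, so $\gamma_1=y$. The design constants are arbitrary, and the choice of NN inputs plays no role.

\textbf{Example 1 (boundedness fails without Assumption 3):} This is the obstruction found by Mazenc, Praly and Dayawansa \cite{mpd}. Take $f_2=x_2^3$ and $x(0)=(0,X)$ with $X>0$. Under either law $w(0)=0$. So until the first event $\bar u=0$ and
\[
x_2=\frac{X}{\sqrt{1-2X^2t}},\qquad y=\frac{1-\sqrt{1-2X^2t}}{X}.
\]
On $[0,1/(2X^2))$ we have $0\le y\le1/X$, and the observer is driven by $y$ alone. As $X\to\infty$, both $y$ and $\hat x$ tend to zero uniformly on this interval. For large $X$ the errors therefore stay in their bands, $\hat\varphi$ stays zero, and $|w|<\xi^*$. No event occurs, and $x_2$ escapes to infinity at time $1/(2X^2)$.

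\textbf{Example 2 (the original law has no global settling time):} Take $f_2=0$, the law \eqref{eq:orig} and any $T_0>0$. Then $e(t)=\exp(\chi t)x(0)$ and $\hat\varphi\ge0$. For $E>0$ choose $x(0)$ such that $e(T_0)=(0,-2E)^T$. By linearity there is $\Delta>0$, independent of $E$, with $e_2\le-E$ on $J=[T_0,T_0+3\Delta]$.

Suppose that the solution exists and satisfies $|y|\le\kappa_1$ on $J$. Then $A_1=0$ on $J$, so $|\alpha_1|\le C$ there, with $C$ independent of $E$. Put $U=2\kappa_1/\Delta$. The mean value theorem gives times $t'$ and $t''$, in the first and last thirds of $J$, at which $|x_2|\le U$.

Wherever $x_2\ge-2U$ on $J$, we have
\[
\gamma_2=x_2-e_2-\alpha_1\ge E-2U-C .
\]
For large $E$, \eqref{eq:alpha} and \eqref{eq:h} then give
\[
\dot x_2=\bar u\le\xi^*-\tfrac12(\gamma_2-\kappa_2)<-2U/\Delta .
\]
So $x_2$ cannot rise through $[-2U,-U]$. Since $x_2(t'')\ge-U$, it follows that $x_2\ge-U$ on $[t',t'']$. Integrating gives $x_2(t')>x_2(t'')+2U\ge U$, a contradiction. Thus no $T_0$ serves all initial states, and the gains in setting (a) must depend on $R$.

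\textbf{Example 3 (the plant simulated in \cite{src}):} There $y_0=3\sin2t$, $f_{i,1}=x_{i,1}/(1+x_{i,2}^2)$ and $|f_{i,2}|\le0.15$. The nonzero weights are $o_{21}=o_{24}=o_{31}=o_{42}=c_1=c_4=1$. Assumptions 1--3 hold, and $v=(1,\frac53,2,\frac43)^T$. The observer polynomial $s^2+15s+80$ is Hurwitz. With $\kappa_{i,1}=0.6$ and NN inputs as in Assumption 4, either setting of the theorem gives $|y_i-y_0|\le0.6\,v_i$ for $t\ge T_0$. We do not claim that the numerical gains of \cite{src} satisfy \eqref{eq:gain}.

\section{Conclusion}
The consensus theorem of \cite{src} is false as printed. Under Assumptions 1--4 and with a stable observer, all its conclusions follow from one boundedness lemma and a scalar differential inequality, in either of two settings. The original law with $q=1/2$ achieves them on a given bounded set of initial states, with gains that may be very conservative. The funnel law achieves them for all initial states, at the price of a time-varying controller. We have not determined whether the first result extends to arbitrary smooth nonlinearities or to other values of $q$.

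\end{document}
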